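# THE REMAINDER OF THE KAPLAN–MEIER INTEGRAL PROCESS

Claude

*Autonomous unpublished manuscript*

Let $R_n(f)$ be the remainder in Stute's representation of the Kaplan–Meier integral, and let $\mathcal F$ be a countable class with an integrable envelope $\Phi$. We bound $E\|R_n\|_{\mathcal F}$ by Rademacher averages, with a universal constant, for every sample size and arbitrary lifetime and censoring distributions. Suppose that $\Phi$ satisfies Stute's condition $\int\Phi C^{1/2}d\widetilde F<\infty$. Then the remainder is uniformly $o_P(n^{-1/2})$ if and only if $\mathcal F$ is Glivenko–Cantelli on the set where censoring is possible but not certain. Otherwise no additive statistic achieves this accuracy. For continuous lifetimes the condition on the envelope cannot be weakened. For classes supported away from the ends of the observable range and after censoring has begun, $nR_n$ has the order of the complete data empirical process, and converges in law exactly when that process does.

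## 1. INTRODUCTION

In this paper we ask what a class of functions must satisfy for its Kaplan–Meier integrals to be uniformly close to a sum of independent terms. Such an approximation is usually proved on the way to a uniform central limit theorem, under the entropy conditions which that theorem needs. Taken by itself, it turns out to be governed by the law of large numbers. The central limit theorem for the class appears one order later, in the limit law of the remainder.

We first fix the notation for complete data. Let $X,X_1,X_2,\dots$ be independent with distribution function $F$, and let $F_n$ be the empirical distribution function. Let $\mathcal F$ be a countable class of Borel functions on $\mathbf R$, with envelope $\Phi=\sup_{\mathcal F}|f|$. We use the same symbol for an event and its indicator, and $\mathcal F1_A$ denotes $\{f1_A:f\in\mathcal F\}$. Put

$$S_n(f)=n^{1/2}\int f\,d(F_n-F),\qquad f\in\mathcal F.\tag{1.1}$$

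Let $B(\mathcal F)$ be the space of bounded functions on $\mathcal F$ with the supremum norm $\|\cdot\|_{\mathcal F}$. Convergence in law in $B(\mathcal F)$, written $\Rightarrow$, is in the sense of Hoffmann-Jørgensen, with a tight limit.

DEFINITION 1: Let $\int\Phi\,dF<\infty$. The class $\mathcal F$ is *Glivenko–Cantelli* if $n^{-1/2}\|S_n\|_{\mathcal F}\to0$ in probability. It is *Donsker* if $S_n$ converges in law in $B(\mathcal F)$.

Let $\varepsilon_i$ be independent random signs, independent of everything else, and put $\rho_n^0(\mathcal F)=E\|n^{-1}\sum_{i\le n}\varepsilon_if(X_i)\|_{\mathcal F}$. The symmetrisation inequalities [15, Section 2.3] give

$$\tfrac12E\|S_n\|_{\mathcal F}\le n^{1/2}\rho_n^0(\mathcal F)\le2E\|S_n\|_{\mathcal F}+\Big\|\int f\,dF\Big\|_{\mathcal F}.\tag{1.2}$$

In particular, $\mathcal F$ is Glivenko–Cantelli if and only if $\rho_n^0(\mathcal F)\to0$.

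For censored data and indicators of half lines, the remainder was studied by Lo and Singh [9], Major and Rejtő [11] and Giné and Guillou [6]. In 1995, Stute [13] showed that it is $o_P(n^{-1/2})$ for a single function under two integrability conditions. In 2000, Akritas [1] showed that the first of them suffices. In 2003, Bae and Kim [3] took up the uniform order of Stute's remainder, for classes with a finite bracketing entropy integral. Sánchez Sellero, González Manteiga and Van Keilegom [12] gave almost sure bounds over VC-subgraph classes. Lopez [10] combined Donsker assumptions with an estimate for the Kaplan–Meier weights that involves the power $1/2+\varepsilon$ of Stute's function $C$. Second order limits for the related Kaplan–Meier V-statistics are in Fernández and Rivera [5].

The uniform results just mentioned are sufficient conditions, and they concern Donsker classes. Our aim is to treat arbitrary classes and to prove converses. The answer also gives an exact role to Stute's second condition, which Bae and Kim call minimal although it is redundant for a single function of finite variance.

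The results are stated in Section 2 and proved in Section 3. Section 4 treats the sequential process and an example outside the Donsker range.

## 2. THE MAIN RESULTS

Let $Y,Y_1,Y_2,\dots$ be independent censoring variables with distribution function $G$, independent of the lifetimes. One observes $Z_i=\min(X_i,Y_i)$ and $\delta_i=\{X_i\le Y_i\}$. Let $H$ be the distribution function of $Z$, let $\tau_H=\inf\{x:H(x)=1\}$, and let $\widehat F_n$ be the Kaplan–Meier estimator. Its target $\widetilde F$ is the restriction of $F$ to $\{x:G(x-)<1\}$. No continuity is assumed unless stated. Define

$$\gamma(x)=\frac1{1-G(x-)},\qquad C(x)=\int_{(-\infty,x)}\frac{G(dy)}{[1-H(y)][1-G(y-)]},$$

$$\lambda_i(x)=\frac{(1-\delta_i)\{Z_i<x\}\gamma(Z_i)}{1-F(Z_i)}-C(x\wedge Z_i),$$

$$\xi_i(f)=\delta_i\gamma(Z_i)f(Z_i)-\int f\,d\widetilde F+\int f\lambda_i\,d\widetilde F.\tag{2.3}$$

For continuous $H$ these are the quantities of [13] and [3]. The remainder $R_n$ is defined by

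$$U_n(f):=n^{1/2}\int f\,d(\widehat F_n-\widetilde F)=n^{-1/2}\sum_{i=1}^n\xi_i(f)+n^{1/2}R_n(f).\tag{2.4}$$

Stute's two conditions are $\int f^2\gamma\,d\widetilde F<\infty$ and $\int|f|C^{1/2}d\widetilde F<\infty$.

**We assume throughout that $\mathcal F$ is countable and that $\int\Phi\,d\widetilde F<\infty$.** Countability serves only to ensure measurability. By dominated convergence, the results extend to classes whose members are pointwise limits of sequences from a fixed countable subclass. Where indicated, we impose Stute's second condition on the envelope:

$$\int\Phi\,C^{1/2}d\widetilde F<\infty.\tag{2.5}$$

The size of a class is measured by

$$\rho_n(\mathcal F)=E\Big\|n^{-1}\sum_{i=1}^n\varepsilon_i\delta_i\gamma(Z_i)f(Z_i)\Big\|_{\mathcal F}.$$

THEOREM 2.1. *There is a universal constant $K$ such that, for all $F$, $G$, $\mathcal F$ and $n$,*

$$n^{1/2}E\|R_n\|_{\mathcal F}\le K\int_0^\infty\rho_n\big(\mathcal F\{C>u^2\}\big)\,du.$$

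The integral on the right is nonincreasing in $n$. At $n=1$ it is exactly Stute's integral (2.5).

Call $A_n$ *additive* if $A_n(f)=\sum_{i\le n}\psi_{n,i,f}(Z_i,\delta_i)$ for some real Borel functions $\psi_{n,i,f}$, which may depend on $F$ and $G$. The next bound holds for every additive approximation, and in particular for $R_n$.

THEOREM 2.2. *Assume (2.5), and let $F(x_0)G(x_0)>0$ and $H(x_0)<1$. There are positive constants $\kappa,\kappa',n_0$ such that, for $n\ge n_0$ and every additive $A_n$,*

$$n^{1/2}E\Big\|\int f\,d\widehat F_n-A_n(f)\Big\|_{\mathcal F}\ge\kappa\,\rho_n\big(\mathcal F1_{(x_0,\infty)}\big)-\kappa'n^{-1/2}.$$

Let $D=\{x:0<G(x-)<1\}$ be the set of lifetimes for which censoring is possible but not certain.

THEOREM 2.3. *Assume (2.5). The following are equivalent.*

(i) *$\mathcal F1_D$ is Glivenko–Cantelli.*

(ii) *$n^{1/2}E\|R_n\|_{\mathcal F}\to0$.*

(iii) *There are additive $A_n$ with $n^{1/2}\|\int f\,d\widehat F_n-A_n(f)\|_{\mathcal F}\to0$ in probability.*

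No second moment is assumed here. Condition (2.5), on the other hand, is the exact condition on the envelope.

THEOREM 2.4. *Let $F$ be continuous, and let $\Phi\ge0$ be a $\widetilde F$-integrable function for which (2.5) fails. There is a countable Glivenko–Cantelli class $\mathcal F$, dominated by $\Phi$, such that $n^{1/2}\|R_n\|_{\mathcal F}\to\infty$ in probability. Each member of this class satisfies both of Stute's conditions.*

To describe the limit of the remainder, we use the operator of Efron and Johnstone [4],

$$f^\flat(x)=f(x)-\frac1{1-F(x)}\int_{(x,\infty)}f\,d\widetilde F,$$

with $f^\flat(x)=0$ if $F(x)=1$. Let $\mathbf B$ be a Brownian motion. Let $W$ be an independent Gaussian white noise with intensity $\gamma(x)[1-F(x)][1-F(x-)]^{-1}\widetilde F(dx)$. Put

$$\Xi(f)=\int f^\flat(x)\,\mathbf B(C(x))\,W(dx).\tag{2.6}$$

THEOREM 2.5. *Let $\mathcal F$ be Donsker, with $\int\Phi\,dF<\infty$. Suppose that $w(u):=\sup_nn^{1/2}\rho_n(\mathcal F\{C>u^2\})$ is integrable on $(0,\infty)$. Then $nR_n\Rightarrow\Xi$ in $B(\mathcal F)$.*

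THEOREM 2.6. *Suppose that $\Phi$ vanishes outside $(x_0,x_1]$, where $F(x_0)G(x_0)>0$ and $x_1<\tau_H$, and that $\int\Phi\,dF>0$. Then the ratio*

$$nE\|R_n\|_{\mathcal F}\big/E\|S_n\|_{\mathcal F}$$

*is bounded away from $0$ and $\infty$ for large $n$. Moreover, $nR_n$ converges in law in $B(\mathcal F)$ if and only if $S_n$ does.*

We do not claim that Theorems 2.1 and 2.2 give the same order for every class on the whole line. Corollary 2 is a case in which they do.

REMARK 1. Lemma 1 of [3] asserts that (2.5) follows from a finite bracketing entropy integral in $\mathcal L^2(F)$ together with Stute's conditions for each $f$. It does not, which is why we assume it. Let $F=G$ be uniform on $(0,1)$, and let $f_k$ be $2^{k/4}$ times the indicator of $(1-2^{1-k},1-2^{-k}]$, $k\ge1$. The bracketing numbers of $\{f_k\}$ are $O(\ln(1/\varepsilon))$ and each $f_k$ satisfies both conditions, but (2.5) fails. For $n=4^k$, with probability tending to $e^{-3}$, no observation falls in the support of $f_k$, and then $|U_n(f_k)|=n^{1/8}$. So the uniform central limit theorem of [3] also needs a further hypothesis.

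## 3. PROOF OF THE RESULTS

We write $K$ for universal constants and $\|\cdot\|_m$ for the $\mathcal L^m$ norm of a random variable. Four standard inequalities are used; see [8, Chapters 2, 4 and 6]. Let $\psi\ge0$ be convex and nondecreasing, let $z_i$ be vectors in a normed space, let $|a_i|\le1$, and let $\eta_i$ be independent integrable random vectors. Then

$$E\psi\big(\|\textstyle\sum\varepsilon_ia_iz_i\|\big)\le E\psi\big(\|\sum\varepsilon_iz_i\|\big)\qquad\text{(contraction)},$$

$$E\max_k\psi\big(\|\textstyle\sum_{i\le k}\varepsilon_iz_i\|\big)\le2E\psi\big(\|\sum\varepsilon_iz_i\|\big)\qquad\text{(Lévy)},$$

$$E\psi\big(\|\textstyle\sum(\eta_i-E\eta_i)\|\big)\le E\psi\big(2\|\sum\varepsilon_i\eta_i\|\big)\qquad\text{(symmetrisation)},$$

$$\big(E\|\textstyle\sum\varepsilon_i\eta_i\|^4\big)^{1/4}\le K\big(E\|\sum\varepsilon_i\eta_i\|+\max_i\operatorname{ess\,sup}\|\eta_i\|\big)\qquad\text{(Hoffmann-Jørgensen)}.$$

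We have $E(\delta\gamma(Z)f(Z)\mid X)=f(X)\{G(X-)<1\}$. Hence Jensen's inequality and contraction give, for every $k>0$,

$$\rho_n^0\big(\mathcal F\{\gamma<\infty\}\big)\le\rho_n(\mathcal F),\qquad\rho_n\big(\mathcal F\{\gamma\le k\}\big)\le k\rho_n^0(\mathcal F).\tag{3.7}$$

We begin with a change of time that removes ties, in the manner of Stute and Wang [14]. Let $\widetilde H^j\{z\}=\Pr(Z=z,\delta=j)$, let $\omega$ be an independent uniform variable on $(0,1)$, and define $T$ by

$$e^{-T}=1-H(Z)+\delta\widetilde H^0\{Z\}+\omega\widetilde H^\delta\{Z\}.$$

Then $T$ is standard exponential, and $Z$ is almost surely a nondecreasing function of $T$. Among tied observations, the uncensored ones come first. Let $P$ be the law of $O=(Z,\delta,T)$ and let $P_n$ be the empirical law of $O_1,\dots,O_n$. Put

$$q(t)=\Pr(\delta=0\mid T=t),\quad p=1-q,\quad Q(t)=\int_0^tq,\quad c(t)=\int_0^tq(s)e^sds,$$

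$$l_i(t)=(1-\delta_i)e^{T_i}\{T_i<t\}-c(t\wedge T_i).$$

Note that $e^{Q(t)}\le1+c(t)\le e^t$.

On the continuous part of $H$ we have $q\,dt=G(dy)/(1-G(y))$. An uncensored atom occupies an interval on which $q=0$. A censored atom $y$ occupies an interval on which $q=1$, the difference $e^t-c(t)$ is constant, and $e^{-t}$ falls from $[1-F(y)][1-G(y-)]$ to $1-H(y)$. It follows that, for $P$-almost every uncensored $O$,

$$e^{Q(T)}=\gamma(Z),\qquad c(T)=C(Z),\qquad l_i(T)=\lambda_i(Z).$$

Let $V(t)=\#\{i:T_i\ge t\}$ and $v(t)=EV(t)=ne^{-t}$. Let $N$ be the counting process of the censored $T_i$, with martingale $M=N-\int Vq\,dt$. Put $\ell(k)=\ln(k/(k-1))$ for $k\ge2$, and $\ell(0)=\ell(1)=0$. Define

$$r(t)=\exp\Big(\int_{[0,t)}\ell(V)\,dN-Q(t)\Big),\qquad L(t)=\frac1n\sum_{i=1}^nl_i(t)=\int_{[0,t)}\frac{dM}v.$$

The Kaplan–Meier weight of the $i$th observation is $n^{-1}\delta_ie^{Q(T_i)}r(T_i)$. So, with $g=g_f:=\delta\gamma(Z)f(Z)$, we have $\int f\,d\widehat F_n=P_n(gr)$ and

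$$R_n(g)=P_n\big(g(r-1)\big)-P(gL).\tag{3.8}$$

Here functions of time are evaluated at $T$, and the sample is held fixed in integrals with respect to $P$.

From now on $\mathcal G$ is any countable class of functions of $O$ that vanish when $\delta=0$, with an integrable envelope $\Psi$. We define $R_n$ by (3.8), and we write $\rho_n(\mathcal G)=E\|n^{-1}\sum\varepsilon_ig(O_i)\|_{\mathcal G}$.

The first lemma is a version in mean, without the extra $\varepsilon$, of the estimate in [10, Lemma 6.2].

LEMMA 1. *We have $EP_n(\Psi|r-1|)\le P\big(\Psi\min\{2,3(c/n)^{1/2}\}\big)$. Consequently $n^{1/2}E\|R_n\|_{\mathcal G}\le4P(\Psi c^{1/2})$.*

PROOF OF LEMMA 1: Given $O_n$ with $T_n=t$, the variable $r(t)$ equals

$$r_*(t)=\exp\Big(\int_{[0,t)}\ln(1+1/V_*)\,dN_*-Q(t)\Big),$$

where the starred processes are formed from the other $n-1$ observations. We read the logarithm as $0$ when $V_*=0$.

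The compensator of $dN_*/V_*$ is at most $q\,dt$, so $Er_*(t)\le1$. Hence

$$E|r_*(t)-1|\le2E(1-r_*(t))_+\le2\min\{1,E(\ln r_*(t))_-\}.$$

Now

$$\ln r_*(t)=\int_{[0,t)}\ln(1+1/V_*)\,dM_*-\int_0^t\big[1-V_*\ln(1+1/V_*)\big]q\,ds.$$

Both $V_*\ln^2(1+1/V_*)$ and $1-V_*\ln(1+1/V_*)$ lie in $[0,1/(V_*+1)]$, and $E(V_*(s)+1)^{-1}\le e^s/n$. Put $x=(c(t)/n)^{1/2}$. The martingale term has variance at most $x^2$, and the last integral has mean at most $x^2$. Thus

$$E|r_*(t)-1|\le\min\{2,x+2x^2\}\le\min\{2,3x\}.$$

The second assertion follows from (3.8), since $EL(t)^2=c(t)/n$. □

Put $\Delta=\ell(V)-1/v$. Directly from the definitions,

$$\ln r(t)-L(t)=\int_{[0,t)}\Delta\,dM+\int_0^t(V\ell(V)-1)q\,ds.\tag{3.9}$$

LEMMA 2. *At every time $t\le\ln n$,*

$$\|V\ell(V)-1\|_2\le Kv^{-1},\qquad\|V\Delta\|_4\le Kv^{-1/2},\qquad E(V\Delta^2)\le Kv^{-2}.$$

*For fixed $\theta$, we have $\sup_{[0,\theta]}|r-1-L|=O_P(n^{-1})$, and $n^{1/2}L\Rightarrow\mathbf B\circ c$ for the uniform norm on $[0,\theta]$.*

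PROOF OF LEMMA 2: The variable $V$ is binomial with mean $v\ge1$. Therefore $E(V+1)^{-m}\le m!\,v^{-m}$ and $\|1-V/v\|_4\le Kv^{-1/2}$. The three bounds follow from

$$|V\ell(V)-1|\le\frac3{V+1},\qquad V\Delta=(V\ell(V)-1)+(1-V/v),\qquad V\Delta^2\le\frac{2(V\Delta)^2}{V+1},$$

using the Cauchy–Schwarz inequality for the last one. By (3.9) and Doob's inequality, $\sup_{[0,\theta]}|\ln r-L|=O_P(n^{-1})$. The convergence of $n^{1/2}L$ follows from Rebolledo's martingale central limit theorem [2, Theorem II.5.1]. Exponentiating gives the remaining assertion. □

The main difficulty is that $r-1$ is small in the uniform norm but not in variation, and that it depends on the observations which it multiplies. We therefore write $\ln r=a+b$, where

$$a(t)=\int_{[0,t)}\frac{dN}v-Q(t),\qquad b(t)=\int_{[0,t)}\Delta\,dN.$$

The process $a$ depends on the censored observations only, and $b$ has small variation.

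LEMMA 3. *Let $\theta\le\ln n$ and $\eta=(c(\theta)/n)^{1/2}$, so that $\eta\le1$. On $[0,\theta]$, let $a^*=\sup|a|$ and $b^*=\sup b$, and let $b^\sharp$ be the total variation of $b$. Then*

(a) *$\|a^*\|_2+\|b^\sharp\|_2\le K\eta$ and $\|e^{a^*+b^*}\|_4\le K$;*

(b) *$E\big(\int_0^\theta(r-1-L)^2e^{-t}dt\big)^{1/2}\le K\eta n^{-1/2}$.*

PROOF OF LEMMA 3: (a) We have $a(t)=\sum_i(k_t(O_i)-Pk_t)$, where $k_t=n^{-1}(1-\delta)e^T\{T<t\}$. Here $0\le k_\theta\le1$ and $nPk_\theta^2=\eta^2$. Symmetrise, order the observations by $T_i$, and apply Lévy's inequality. This gives $E(a^*)^2\le8\eta^2$ and

$$Ee^{8a^*}\le4\big(P\cosh(16k_\theta)\big)^n\le K.$$

Next, $b^\sharp\le\int_0^\theta|\Delta|\,dM+\int_0^\theta V|\Delta|q\,ds$. By Lemma 2 and $v\ge1$,

$$\|b^\sharp\|_2\le K\Big(\int_0^\theta\frac qv\,ds\Big)^{1/2}+Kn^{-1/2}\int_0^\theta e^{-s/2}dc(s)\le K\eta.$$

The last step uses $e^{-s/2}\le c(s)^{-1/2}$.

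To bound $b^*$, let $y_1<\dots<y_n$ be the ordered values of $ne^{-T_i}$, and put $\zeta=1\vee\max_j(y_j-j)j^{-3/4}$. The binomial bound $\Pr(y_j>j+y)\le\exp(-y^2/(2(j+y)))$ gives

$$\Pr(\zeta>z)\le\sum_j\exp(-zj^{1/2}/4)\le Ke^{-z/4},\qquad z\ge1.$$

The jump of $b$ at the $j$th largest $T_i$ is $0$ or $\ell(j)-1/y_j$. It is nonpositive for $j=1$. For $j\ge2$ it is at most

$$\frac1{j(j-1)}+\frac1j\min\{1,\zeta j^{-1/4}\}.$$

Summing, $b^*\le5+4\ln\zeta$. So $Ee^{8b^*}\le K$, and (a) follows.

(b) Let $\Lambda=\sup_{[0,\theta]}\max(r,e^L)$, so that $\Lambda\ge1$. Then

$$|r-1-L|\le\Lambda\big(|\ln r-L|+L^2\big).$$

We have $|l_i(t)|\le e^t$ and $El_i(t)^2=c(t)$. Thus $L(\theta)$ is a sum of independent centred terms bounded by $1$, with total variance at most $1$, and $Ee^{2L(\theta)}\le K$. Doob's inequality and (a) give $\|\Lambda\|_2\le K$. By (3.9), Lemma 2 and the formula for the fourth moment of a sum,

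$$E(\ln r(t)-L(t))^2+EL(t)^4\le Kn^{-2}\Big[\int_0^tq(s)e^{2s}ds+c(t)^2+n^{-1}e^{2t}c(t)\Big].$$

Integrate against $e^{-t}dt$ over $[0,\theta]$. The three terms in the bracket contribute at most $c(\theta)$, $2c(\theta)$ and $c(\theta)$. For the second we use $c(t)\le\min\{c(\theta),e^t\}$, and for the third $e^\theta\le n$. The Cauchy–Schwarz inequality now gives (b). □

PROPOSITION 1. *If $\Psi$ vanishes where $c(T)>c_0$, then $E\|R_n\|_{\mathcal G}\le K(c_0/n)^{1/2}\rho_n(\mathcal G)$.*

PROOF OF PROPOSITION 1: Write $\rho=\rho_n(\mathcal G)$. We may assume $\rho>0$. Jensen's inequality over the signs gives $E\max_i\Psi(O_i)\le n\rho$. This has two consequences.

First, $P(\Psi>2n\rho)\le1/n$, since otherwise the maximum would exceed $2n\rho$ with probability greater than $1/2$.

Second, let $P(A)\le1/n$. Restricting the expectation to the event that exactly one $O_i$ lies in $A$ gives $P(\Psi1_A)\le e\rho$.

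By Lemma 1, the restrictions of $\mathcal G$ to $\{\Psi>2n\rho\}$ and to $\{T>\ln n\}$ therefore satisfy the required bound. We remove these two sets, which does not increase the Rademacher average. So we may assume that $\Psi\le2n\rho$, and that $\Psi$ vanishes for $T>\theta$, where $\theta\le\ln n$ and $c(\theta)\le c_0$. The Hoffmann-Jørgensen inequality then gives

$$\Big(E\big\|\textstyle\sum\varepsilon_ig(O_i)\big\|_{\mathcal G}^4\Big)^{1/4}\le Kn\rho,\qquad\text{and hence}\qquad\sup_{\mathcal G}Pg^2\le Kn\rho^2.\tag{3.10}$$

Write

$$R_n(g)=(P_n-P)\big(g(r-1)\big)+P\big(g(r-1-L)\big).$$

By the Cauchy–Schwarz inequality, (3.10) and Lemma 3(b), the expected supremum of the second term is at most $K\eta\rho$.

For the first term, let $\mathcal C$ be the $\sigma$-field generated by all the $\delta_i$ and by the censored $O_i$. For a random function $u$ on $[0,\theta]$, put

$$\Theta(u)=\sup_{s\ge0}\big\|(P_n-P)(gu\{T>s\})\big\|_{\mathcal G}.$$

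CLAIM 1. If $u$ is $\mathcal C$-measurable and $|u|\le1$, then $\|\Theta(u)\|_4\le K\rho$.

Let $p_1=P(\delta=1)$, $P^1=P(\cdot\mid\delta=1)$ and $\nu=\sum\delta_i$. For $\tilde g=gu\{T>s\}$,

$$n(P_n-P)\tilde g=\sum_{i:\delta_i=1}\big(\tilde g(O_i)-P^1\tilde g\big)+(\nu-np_1)P^1\tilde g.$$

Given $\mathcal C$, the function $u$ is fixed and the uncensored observations are independent with law $P^1$. Apply symmetrisation, Lévy's inequality and contraction conditionally, and then (3.10). This shows that the supremum over $s$ and $g$ of the absolute value of the sum has $\mathcal L^4$ norm at most $Kn\rho$.

For the last term,

$$P^1|g|\le\min\{2n\rho,(Pg^2/p_1)^{1/2}\}\le Kn\rho\min\{1,(np_1)^{-1/2}\},$$

while $\|\nu-np_1\|_4\le K\max\{1,(np_1)^{1/2}\}$. The claim follows.

Now $r-1=(e^a-1)+e^a(e^b-1)$. The function $e^{b(t)}-1$ is a linear combination of indicators $\{t>s\}$, with coefficients of total absolute value at most $b^\sharp e^{b^*}$. Put $u_1=(e^a-1)/(a^*e^{a^*})$, with $0/0=0$, and $u_2=e^{a-a^*}$. Both are $\mathcal C$-measurable and bounded by $1$, and

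$$\big\|(P_n-P)(g(r-1))\big\|_{\mathcal G}\le(a^*+b^\sharp)\,e^{a^*+b^*}\big(\Theta(u_1)+\Theta(u_2)\big).$$

By Hölder's inequality with exponents $2,4,4$, Lemma 3(a) and Claim 1, the expectation of the right side is at most $K\eta\rho$. Since $\eta\le(c_0/n)^{1/2}$, the proof is complete. □

PROOF OF THEOREM 2.1: By Lemma 1 the set $\{c=0\}$ contributes nothing. Apply Proposition 1 on each of the sets $\{4^k<c\le4^{k+1}\}$, $k\in\mathbf Z$, and use contraction:

$$n^{1/2}E\|R_n\|_{\mathcal G}\le K\sum_k2^{k+1}\rho_n\big(\mathcal G\{c>4^k\}\big)\le4K\sum_k\int_{2^{k-1}}^{2^k}\rho_n\big(\mathcal G\{c>u^2\}\big)\,du.$$

Take $\mathcal G=\{g_f:f\in\mathcal F\}$. □

For the converses we use a mixed difference, as in the Hoeffding decomposition. Call $s$ *admissible* if $\{T\le s,\delta=0\}$ and $\{T\le s,\delta=1\}$ both have positive probability. Fix such an $s$ and let $I=\{i:T_i>s\}$.

Given $I$, the *late* observations ($i\in I$) and the *early* observations ($i\notin I$) are independent samples from $P(\cdot\mid T>s)$ and $P(\cdot\mid T\le s)$. Draw a conditionally independent copy of each part. One prime on a statistic means that the late part has been replaced by its copy, two primes that the early part has, and three primes that both have. All four samples have the law of the original one.

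For a statistic $\Gamma$, put $\square\Gamma=\Gamma-\Gamma'-\Gamma''+\Gamma'''$. Then $\square A_n=0$ for every additive $A_n$. Put also

$$\Pi_n(g)=P_n\big(g\{T>s\}\,r/r(s)\big).$$

Given $I$, the restriction of $r$ to $[0,s]$ depends only on the early part, and $\Pi_n$ depends only on the late part. Hence we have the exact identity

$$\square\big(P_n(gr)-A_n\big)=\big(r(s)-r''(s)\big)\,(\Pi_n-\Pi_n')(g).\tag{3.11}$$

LEMMA 4. *Let $s$ be admissible. Then*

(a) *$n^{1/2}(r(s)-r''(s))$ converges in law to a nondegenerate normal variable;*

(b) *$E\big(\|(\Pi_n-\Pi_n')-(P_n-P_n')\|_{\mathcal G}\mid I\big)\le2e^sP\big(\Psi\min\{2,3(c/n)^{1/2}\}\big)$;*

(c) *$E\big(\|P_n-P_n'\|_{\mathcal G}\mid I\big)\ge n^{-1}|I|\,\rho_n(\mathcal G\{T>s\})-n^{-1/2}e^sP\Psi$.*

PROOF OF LEMMA 4: (a) By Lemma 2, the variable equals $n^{-1/2}\sum_i(l_i(s)-l_i''(s))+o_P(1)$. The summands are independent, identically distributed, bounded and centred. On $\{T_i<s\}$ we have $l_i(s)\le0$ if $\delta_i=1$, and $l_i(s)\ge1$ if $\delta_i=0$. So their variance is positive.

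(b) After a shift of time by $s$, the late part is a sample of size $|I|$ from a model of the same kind. In that model $r/r(s)$ takes the place of $r$, and $e^{-s}(c-c(s))\le c$ takes the place of $c$. Apply Lemma 1, multiply by $|I|/n\le1$, and do the same for the copy.

(c) Let $\phi(m)=E\|\sum_{i\le m}\varepsilon_ig(O_i)\|_{\mathcal G}$ for a sample from $P(\cdot\mid T>s)$. The differences $g(O_i)-g(O_i')$ are symmetric. Insert signs and integrate out the $O_i'$. The left side of (c) is then at least $n^{-1}(\phi(|I|)-|I|^{1/2}e^sP\Psi)$.

The function $\phi(m)$ is nondecreasing and $\phi(m)/m$ is nonincreasing. Therefore

$$\phi(|I|)\ge\frac{|I|}n\phi(n)\ge\frac{|I|}nE\phi(|I|)=|I|\,\rho_n(\mathcal G\{T>s\}),$$

which proves (c). □

PROOF OF THEOREM 2.2: The time $s=-\ln(1-H(x_0))$ is admissible, and $\{T>s\}=\{Z>x_0\}$ almost surely. Take $\mathcal G=\{g_f\}$. The two factors in (3.11) are independent given $I$, so

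$$4E\|P_n(gr)-A_n\|_{\mathcal G}\ge E\Big[E\big(|r(s)-r''(s)|\mid I\big)\,E\big(\|\Pi_n-\Pi_n'\|_{\mathcal G}\mid I\big)\Big].$$

By Lemma 4(a), there is $\kappa_0>0$ such that $\Pr(n^{1/2}|r(s)-r''(s)|<2\kappa_0)\le1/8$ for large $n$. By Markov's inequality, the first conditional expectation is then at least $\kappa_0n^{-1/2}$ with probability at least $3/4$.

For large $n$ we also have $|I|\ge ne^{-s}/2$ with probability at least $3/4$. On that event, Lemma 4(b), (c) and (2.5) bound the second conditional expectation from below by

$$\tfrac12e^{-s}\rho_n\big(\mathcal F1_{(x_0,\infty)}\big)-O(n^{-1/2}).$$

Restrict the expectation to the intersection of the two events, which has probability at least $1/2$. □

PROOF OF THEOREM 2.3: By (3.7),

$$\rho_n^0(\mathcal F1_D)\le\rho_n(\mathcal F1_D)\le k\rho_n^0(\mathcal F1_D)+\int_{\{\gamma>k\}}\Phi\,d\widetilde F.$$

So (i) is equivalent to $\rho_n(\mathcal F1_D)\to0$. Note that $D$ and $\{C>0\}$ agree $\widetilde F$-almost everywhere.

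Assume (i). The integrand in Theorem 2.1 tends to zero. It is dominated by $\int_{\{C>u^2\}}\Phi\,d\widetilde F$, which is integrable in $u$ by (2.5). This gives (ii), and (ii) clearly implies (iii).

Assume (iii), and let $s$ be admissible. By (3.11) and Lemma 4(a), $\|\Pi_n-\Pi_n'\|_{\mathcal G}\to0$ in probability. By Lemma 4(b), the same holds for $\|P_n-P_n'\|_{\mathcal G}$. This variable is dominated by the uniformly integrable sequence $(P_n+P_n')\Psi$, so it tends to zero in mean. Lemma 4(c) now gives $\rho_n(\mathcal G\{T>s\})\to0$.

Let $s_0$ be the infimum of the admissible times. Almost surely on $\{T\le s_0\}$, either $\delta=0$ or $c(T)=0$. If $s_0=\infty$, then $F(D)=0$ and there is nothing to prove. Otherwise

$$\limsup_n\rho_n(\mathcal F1_D)\le P\big(\Psi\{s_0<T\le s\}\big)\quad\text{for every }s>s_0,$$

and we let $s\downarrow s_0$. □

PROOF OF THEOREM 2.4: The measure $\widetilde F$ is carried by $(-\infty,\tau_H)$, and $C$ is bounded to the left of any point of that interval. So we can choose $z_0<z_1<\cdots$ increasing to $\tau_H$, and bounded functions $0\le\Phi_k\le\Phi1_{(z_{k-1},z_k]}$, with $\int\Phi_kC^{1/2}d\widetilde F\ge k^2$.

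Put $\bar\lambda_n=n^{-1}\sum_i\lambda_i$. By Lemma 2, $n^{1/2}\int\Phi_k|\bar\lambda_n|\,d\widetilde F$ converges in law to $J_k=\int\Phi_k|\mathbf B(C)|\,d\widetilde F$. If $J_k\le k$, then $|\mathbf B(C)|C^{-1/2}\le2/k$ on at least half of the measure $\Phi_kC^{1/2}d\widetilde F$. Markov's inequality gives

$$\Pr(J_k\le k)\le2\Pr(|\mathbf B(1)|\le2/k)\le4/k.$$

Choose $n_1<n_2<\cdots$ such that

$$\Pr\Big(n^{1/2}\int\Phi_k|\bar\lambda_n|\,d\widetilde F\le k\Big)\le5/k\quad\text{for }n\ge n_k.$$

By (3.8), $R_n$ is a signed measure whose nonatomic part is $-\bar\lambda_n\,d\widetilde F$. Let $\mathcal F_{k,j}$ consist of the products of $\Phi_k$ with the functions that are constant, equal to $\pm1$, on each cell of the $j$th dyadic partition of $(z_{k-1},z_k]$. As $j\to\infty$,

$$\|R_n\|_{\mathcal F_{k,j}}\uparrow\int\Phi_k\,d|R_n|\ge\int\Phi_k|\bar\lambda_n|\,d\widetilde F.$$

Hence there is $j(k)$ such that $\Pr(n^{1/2}\|R_n\|_{\mathcal F_{k,j(k)}}\le k/2)\le6/k$ for each of the finitely many $n$ in $[n_k,n_{k+1})$.

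Let $\mathcal F=\bigcup_k\mathcal F_{k,j(k)}$. Then $n^{1/2}\|R_n\|_{\mathcal F}\to\infty$ in probability. For each $k$, all but finitely many members of $\mathcal F$ are dominated by $\Phi1_{(z_k,\tau_H)}$, whose integral tends to zero. So $\mathcal F$ is Glivenko–Cantelli. Each member is bounded and vanishes beyond some $z_k<\tau_H$, so it satisfies Stute's conditions. □

PROOF OF THEOREM 2.5: Regard $f$ as a function of $T$. Put $\Sigma(t)=e^{Q(t)-t}$, and let $\mu(dt)=p\Sigma\,dt=-d\Sigma$ be the version of $\widetilde F$ on the new time scale. Define

$$m(t)=\Sigma(t)^{-1}\int_t^\infty f\,d\mu,\qquad h=f-m,$$

so that $dm=-hp\,dt$. Let $M^1$ be the martingale of the counting process of the uncensored observations.

Suppose first that $f\in\mathcal L^2(\mu)$ vanishes beyond a time $\theta$. The following identity is the martingale form of the Kaplan–Meier integral; compare [1]. On the event $\{\max T_i>\theta\}$,

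$$nR_n(f)=\int_0^\theta he^Q(r-1)\,dM^1.\tag{3.12}$$

Indeed, $1-\widehat F_n(t-)=n^{-1}e^{Q(t)}r(t)V(t)$ on $[0,\theta]$. So the differential of $\int_0^tf\,d\widehat F_n+(1-\widehat F_n(t))m(t)$ is $n^{-1}he^Qr\,dM^1$, and

$$\int f\,d(\widehat F_n-\mu)=n^{-1}\int_0^\theta he^Qr\,dM^1.$$

Also $\sum_i\int fl_i\,d\mu=\int e^Qm\,dM$ and $d(e^Qm)=e^Q(m-fp)\,dt$. Substituting these in (2.3) gives $\sum_i\xi_i(f)=\int he^Q\,dM^1$, and (3.12) follows.

The martingales $M$ and $M^1$ are orthogonal. By Lemma 2 and Rebolledo's theorem, the processes $n^{1/2}(r-1)$ and $n^{-1/2}\int_0^\cdot he^QdM^1$ converge jointly to $\mathbf B\circ c$ and $\int_0^\cdot h\,dW$. Here $W$ is independent of $\mathbf B$ and has intensity $e^Qd\mu$. The same holds jointly for finitely many $f$.

Stochastic integrals converge in law when integrands and integrators converge jointly and the integrators are martingales with bounded expected quadratic variation [7, Theorem 2.2]. Hence $nR_n(f)$ converges to $\int h\,\mathbf B(c)\,dW$, jointly for finitely many $f$.

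This limit has the law of (2.6). Only an atom $x$ of $\widetilde F$ needs comment. On its interval $c$ and $Q$ are constant, $\Sigma$ falls from $1-F(x-)$ to $1-F(x)$, and $h=f^\flat(x)(1-F(x))/\Sigma$. Integrating against $\mu$ gives the stated intensity.

Now let $f\in\mathcal F$, and write $\|\cdot\|_P$ for the $\mathcal L^2(P)$ norm. The central limit theorem gives $\|g_f\{c>u^2\}\|_P\le2w(u)$. Since $w$ is nonincreasing and integrable,

$$\int f^2ce^Qd\mu=\int_0^\infty2u\,\|g_f\{c>u^2\}\|_P^2\,du<\infty.$$

By Theorem 2.1, in the form proved for $\mathcal G$, and dominated convergence,

$$\sup_nnE\big|R_n(g_f\{T>\theta\})\big|\le K\int_0^\infty\|g_f\{T>\theta,c>u^2\}\|_P\,du\to0\quad\text{as }\theta\to\infty.$$

Hardy's inequality gives $\int m^2d\mu\le4\int f^2d\mu$. As $ce^Q$ is nondecreasing, it also gives $\int h^2ce^Qd\mu\le9\int f^2ce^Qd\mu$. Apply this to $f\{T>\theta\}$. It shows that $\int h\,\mathbf B(c)\,dW$ is well defined and is the $\mathcal L^2$ limit of its truncated versions. So the finite dimensional distributions of $nR_n$ converge to those of $\Xi$.

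It remains to prove tightness. Let $d$ be the $\mathcal L^2(F)$ metric and put $\mathcal F_\varepsilon=\{f_1-f_2:f_1,f_2\in\mathcal F,\ d(f_1,f_2)<\varepsilon\}$. A Donsker class with bounded means is totally bounded for $d$. By [15, Corollary 2.3.12] and (1.2), it satisfies

$$\lim_{\varepsilon\to0}\limsup_nn^{1/2}\rho_n^0(\mathcal F_\varepsilon)=0.$$

Since $\gamma\le1+C$, (3.7) gives, for every $k>0$,

$$n^{1/2}\rho_n\big(\mathcal F_\varepsilon\{C>u^2\}\big)\le\min\big\{2w(u),\ (1+k^2)n^{1/2}\rho_n^0(\mathcal F_\varepsilon)+2w(k)\big\}.$$

Insert this in Theorem 2.1. Let $n\to\infty$, then $\varepsilon\to0$, then $k\to\infty$. We obtain $\lim_{\varepsilon\to0}\limsup_nnE\|R_n\|_{\mathcal F_\varepsilon}=0$. Together with total boundedness and finite dimensional convergence, this proves the theorem [15, Theorems 1.5.4 and 1.5.7]. □

PROOF OF THEOREM 2.6: The functions $\gamma$ and $C$ are bounded on $(x_0,x_1]$, so (2.5) holds. Some $f\in\mathcal F$ is not almost surely zero. It vanishes on $(-\infty,x_0]$, so it is not almost surely constant, and $\liminf E\|S_n\|_{\mathcal F}>0$. By (1.2) and (3.7), $n^{1/2}\rho_n(\mathcal F)$ and $E\|S_n\|_{\mathcal F}$ are therefore of the same order. The upper bound on the ratio now follows from Theorem 2.1.

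For the lower bound, Theorem 2.2 gives $nE\|R_n\|_{\mathcal F}\ge\kappa n^{1/2}\rho_n(\mathcal F)-\kappa'$. It thus suffices to show that $\liminf nE\|R_n\|_{\mathcal F}>0$.

If the function $f$ above is not square integrable, then $n^{1/2}\rho_n(\mathcal F)\to\infty$ and we are done. Otherwise $nR_n(f)$ converges in law to $\Xi(f)$, by Theorem 2.5, and this limit is not zero. To see this, put $s=-\ln(1-H(x_0))$, so that $c>0$ beyond $s$. If $\Xi(f)=0$, then $h=0$ $\mu$-almost everywhere beyond $s$. So $m$ is constant there, hence zero, and $f=h+m=0$ almost everywhere, a contradiction.

If $S_n$ converges in law, then $E\|S_n\|_{\mathcal F}$ is bounded [15, Lemma 2.3.11]. So $w$ is bounded and has bounded support, and Theorem 2.5 applies.

Conversely, suppose that $nR_n$ converges in law. By (3.11), the process $n(r(s)-r''(s))(\Pi_n-\Pi_n')$ is asymptotically tight in $B(\mathcal F)$. By Lemma 4(a) and $r(s)=O_P(1)$, so is

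$$n^{1/2}r(s)(\Pi_n-\Pi_n')(g_f)=n^{1/2}(P_n-P_n')g_f+P\big(g_f\,n^{1/2}(L-L')\big)+n^{1/2}(R_n-R_n')(f).$$

The last term tends to zero uniformly in probability. The middle term is asymptotically tight, by Lemma 2 and continuity of the map $u\mapsto(P(g_fu))_{f\in\mathcal F}$ for the uniform norm. Hence $n^{1/2}(P_n-P_n')g_f$ is asymptotically tight.

This is a normalised sum of independent and identically distributed symmetric terms. They must have finite variances, and they form a Donsker class. By [15, Corollary 2.3.12], for each $\varepsilon>0$ there is a finite partition of $\mathcal F$ such that the expected largest oscillation of the sum over a cell is eventually below $\varepsilon$.

This property is preserved by conditional expectations. Conditioning on $O_1,\dots,O_n$ gives the process

$$n^{1/2}(P_n-P)g_f-e^s(Pg_f)\,n^{1/2}(P_n-P)\{T>s\}.$$

Its second term is a fixed bounded function of $f$ times a scalar that is bounded in $\mathcal L^2$. After refining the partition, $n^{1/2}(P_n-P)g_f$ therefore has the same property. Conditioning on $X_1,\dots,X_n$ transfers it to $S_n$. The same two conditionings show that each $f$ is in $\mathcal L^2(F)$. So $S_n$ converges in law. □

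## 4. THE SEQUENTIAL KAPLAN–MEIER REMAINDER PROCESS

Following [3], we add a time parameter and write $R_n(t,f)=R_n(f1_{(-\infty,t]})$. This costs only a factor of two.

THEOREM 4.1. *With $K$ as in Theorem 2.1,*

$$n^{1/2}E\sup_{t\in\mathbf R,\,f\in\mathcal F}|R_n(t,f)|\le2K\int_0^\infty\rho_n\big(\mathcal F\{C>u^2\}\big)\,du.$$

*Under (2.5), the left side tends to zero if and only if $\mathcal F1_D$ is Glivenko–Cantelli.*

PROOF OF THEOREM 4.1: By right continuity we may restrict $t$ to the rationals. Order the observations by $Z_i$. Lévy's inequality shows that adding the parameter $t$ at most doubles each Rademacher average. Now apply Theorem 2.1. Sufficiency follows by dominated convergence as before. Necessity follows from Theorem 2.3, on letting $t\to\infty$. □

For a single function, we obtain Stute's representation uniformly in time and without his variance condition.

COROLLARY 1. *Let $\int|\varphi|\,d\widetilde F<\infty$. If $\int|\varphi|C^{1/2}d\widetilde F<\infty$, then $n^{1/2}E\sup_t|R_n(t,\varphi)|\to0$. In any case, for every $n$,*

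$$nE\sup_t|R_n(t,\varphi)|\le2K\int_0^\infty\Big(\int_{\{C>u^2\}}\varphi^2\gamma\,d\widetilde F\Big)^{1/2}du.$$

PROOF: Take $\mathcal F=\{\varphi\}$ in Theorem 4.1. For the second statement, bound the first moment in $\rho_n$ by the square root of the second. □

Our last application concerns a class that is not Donsker and whose support reaches $\tau_H$.

COROLLARY 2. *Let $F$ be uniform on $(0,1)$ and let $1-G(x)=(1-x)^\beta$, $\beta>0$. For $0<\alpha<1/2$, let $\mathcal F$ consist of the functions on $[0,1]$ with $f(1)=0$ and $|f(x)-f(y)|\le|x-y|^\alpha$.*

(a) *If $\beta<1+2\alpha$, then $n^{1/2}E\|R_n\|_{\mathcal F}\to0$.*

(b) *If $\beta<1/(1+2\alpha)$, then $E\|R_n\|_{\mathcal F}$ has exact order $n^{-1/2-\alpha}$, and no additive approximation has an expected error of smaller order.*

PROOF: The class is compact for the uniform norm, so it is separable and Glivenko–Cantelli. Here $\Phi(x)=(1-x)^\alpha$ and

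$$C(x)=\frac\beta{1+\beta}\big[(1-x)^{-1-\beta}-1\big].$$

Thus (2.5) holds when $\beta<1+2\alpha$, and Theorem 2.3 gives (a).

For (b), constants may depend on $\alpha$ and $\beta$. The unit Hölder ball has entropy $O(\varepsilon^{-1/\alpha})$ for the uniform norm [15, Theorem 2.7.1]. Chaining down to $\varepsilon=m^{-\alpha}$ bounds its expected Rademacher sum at any $m$ points by $O(m^{1-\alpha})$.

Consider the block $A_k=\{z/2<1-x\le z\}$, where $z=2^{-k}$ and $k\ge0$. On it $\gamma=O(z^{-\beta})$, and each $f$ is $z^\alpha$ times a rescaled member of the Hölder ball. The expected number of observations in the block is at most $nz^{1+\beta}$. By contraction and Jensen's inequality,

$$\rho_n(\mathcal F1_{A_k})=O\big(n^{-1}z^{\alpha-\beta}(nz^{1+\beta})^{1-\alpha}\big)=O\big(n^{-\alpha}z^{1-\alpha\beta}\big).$$

The integral in Theorem 2.1 is therefore at most

$$\sum_k\big(\sup_{A_k}C^{1/2}\big)\,\rho_n(\mathcal F1_{A_k})=O\Big(n^{-\alpha}\sum_k2^{-k[(1-\beta)/2-\alpha\beta]}\Big)=O(n^{-\alpha}).$$

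For the lower bound, divide $(1/2,1)$ into $n$ equal cells. On each cell take the function $\pm\frac12\operatorname{dist}(x,\text{boundary of the cell})^\alpha$. For every choice of signs, the sum of these functions belongs to $\mathcal F$. With probability bounded away from zero, a given cell contains exactly one $X_i$ and that point lies in its middle half. Hence $\rho_n^0(\mathcal F1_{(1/2,1)})$ is at least a constant times $n^{-\alpha}$. Since $\alpha<1/2$, (3.7) and Theorem 2.2 with $x_0=1/2$ complete the proof. □
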